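# Root-n Inference on the Optimal Value of Almost Every Cyclic MDP

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal value of a Markov decision process (MDP) is a non-differentiable functional. Confidence regions for it usually rest on a margin condition and on Q-function estimates that converge faster than $n^{-1/4}$. We show that almost every smooth cyclic MDP needs neither, where "almost every" refers only to the intercepts and slopes of the optimal Q-functions. Suppose that stage $k$ has dimension $d_k$ and smoothness $s_k$, and that $d_k\ge3$ at the controlled stages. If $s_k>d_k/4$ for all $k$, our estimator of the optimal value vector is asymptotically normal, with the same covariance as if the optimal policy were known. The threshold is sharp: if $s_k<d_k/4$ at a controlled stage, no estimator is root-$n$ consistent almost everywhere. A margin condition with exponent one requires twice as much smoothness. The main tool is an averaging lemma, by which random slopes make the maximum over actions behave like a function with $(d_k+3)/2$ derivatives.

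## 1. Introduction and Related Work

A clinician planning glucose management over the phases of a day wants to know how well the best possible regime would perform. That number shows whether a learned regime is worth improving. Lee, Sarteau and Kosorok (2026) model such problems as cyclic MDPs and propose a joint confidence region for the stage-wise optimal values. They require a Q-function rate $n^{-b}$ with $b>1/4$ and a margin exponent $\alpha>(2-4b)/(4b-1)$. An ordinary transversal decision boundary has $\alpha=1$. At the regression rate $b=s/(2s+d)$, their condition then reads $s>3d/2$.

We ask how much of this is necessary for a typical MDP. The answer is $s>d/4$, with no assumption on margins or decision boundaries.

*Inference on Optimal Values.* Ties between actions rule out regular estimation (Hirano and Porter, 2012). Over Hölder classes, the closely related $L_1$ norm can be estimated only logarithmically faster than the function itself (Lepski, Nemirovski and Spokoiny, 1999). Luedtke and van der Laan (2016) and Shi et al. (2022) evaluate a learned policy and need its regret to be $o_p(n^{-1/2})$. Whitehouse, Austern and Syrgkanis (2025) smooth the maximum. Wei (2025) and Lu et al. (2026) develop debiased procedures for MDPs. Chen and Gao (2025) study integrals over regular boundaries. We work in a regime where the regret can be much larger than $n^{-1/2}$, so it must be estimated.

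*Higher-Order Estimation.* The threshold $d/4$ is classical for smooth functionals (Bickel and Ritov, 1988; Birgé and Massart, 1995; Robins et al., 2008). We borrow their quadratic corrections and the multiple sample splits of Newey and Robins (2018). Our first-order term is that of Kallus and Uehara (2022), and the idea of debiasing the pilot Q-function appears in Shi et al. (2021). These methods need a Taylor expansion, which the optimal value lacks.

*Genericity.* Our notion of "almost every" follows prevalence (Hunt, Sauer and Yorke, 1992) and smoothed analysis (Spielman and Teng, 2004). Our averaging lemma adapts the Fourier argument behind the smoothing property of the Radon transform and velocity averaging (Golse et al., 1988).

Our contributions are:

- *A Regret-Corrected Estimator.* We estimate the regret of the learned policy to accuracy $o_p(n^{-1/2})$ and add it back (Theorem 1). This gives simultaneous confidence regions for almost every MDP (Corollary 1).
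- *A Sharp Threshold.* Below $d/4$, root-$n$ estimation is impossible even in the almost-everywhere sense (Theorem 2).
- *A Separation from the Margin Condition.* Under a margin condition with $\alpha=1$ alone, uniform root-$n$ estimation fails for all $s<d/2$ (Proposition 2).

## 2. Problem Setup: Cyclic MDP

### 2.1 Structure of the Cyclic MDP

Stages $k=1,\dots,K$ are visited cyclically, with one decision per visit. A stage with a fixed number of decisions can be split into several such stages. Stage $k$ has state space $\mathcal S_k=[0,1]^{d_k}$ and a finite action set $\mathcal A_k$. A state-action pair $(x,a)$ produces a reward $R$ and a next state $X'\in\mathcal S_{k+1}$ with density $p_k(y\mid x,a)$. The discounts satisfy $\gamma_k\in[0,1]$ and $\gamma_{\rm cycle}=\prod_k\gamma_k<1$.

Stages in a nonempty update set $\mathcal U$ are optimized and have at least two actions. The others follow known policies $\pi_k^\circ$.

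At each stage we observe $n$ independent tuples $(X,A,R,X')$, independently across stages. The pair $(X,A)$ has an unknown density $\nu_k$.

Functions are defined on the disjoint union of the stages. The symbol $\int$ denotes Lebesgue integration, summed over actions when the integrand has an action argument, and $\|\cdot\|$ is the sup-norm. We write $\gamma$ for the discount of the current stage, and

$$(Pf)(x,a)=\gamma\int p(y\mid x,a)f(y)\,dy,\qquad (uP)(y)=\int \gamma\,u(x,a)\,p(y\mid x,a),\qquad \pi\cdot Q=\sum_a\pi(a\mid \cdot)Q(\cdot,a).$$

### 2.2 Value Functions and Constrained Optimality

Let $V_Q=\max_aQ(\cdot,a)$ on stages in $\mathcal U$ and $V_Q=\pi^\circ\cdot Q$ elsewhere. The Bellman error of $Q$ is

$$e_Q=R+\gamma V_Q(X')-Q(X,A).$$

The optimal function $Q^*$ solves $\mathbb E[e_Q\mid X,A]=0$. Put $V^*=V_{Q^*}$ and $\xi=e_{Q^*}$. Let $\pi^*$ be greedy for $Q^*$ on $\mathcal U$, with fixed tie-breaking, and equal to $\pi^\circ$ elsewhere.

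For known initial densities $\eta_k$ on $\mathcal S_k$, the target is $\mathbf v^*=(\int\eta_kV^*)_{k\le K}$. The value vector of a policy $\pi$ is $\mathbf v^\pi$. Its occupancy density from $\eta$ solves $w^\pi=\eta+(w^\pi\pi)P$.

**Assumption 1 (Smoothness and Coverage).** We have $|R|\le L$ and $\nu_k\ge1/L$. The functions $Q_k^*(\cdot,a)$, $\nu_k(\cdot,a)$, $\eta_k$, $p_k(y\mid\cdot,a)$ and $p_{k-1}(\cdot\mid x,a)$ have Hölder norm at most $L$ in $C^{s_k}(\mathcal S_k)$.

Define

$$\sigma=\min_k\frac{s_k}{d_k},\qquad b=\frac{\sigma}{2\sigma+1},\qquad \varepsilon=n^{-b},\qquad r=\min\Big\{3,\ \min_{k\in\mathcal U}\frac{d_k+3}2\Big\}.$$

Thus $\varepsilon$ is the regression rate of the hardest stage. Lowering the $s_k$ if necessary, we take $s_k=\sigma d_k$ in the upper bounds.

### 2.3 Generic Cyclic MDPs

For $c=(c_k)_{k\in\mathcal U}$, let $\ell_c(x,a)=c_{k,a,0}+\sum_ic_{k,a,i}x_i$ on stage $k\in\mathcal U$, and let $\ell_c=0$ elsewhere.

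**Definition 1 (Diffuse Prior).** A distribution over MDPs satisfying Assumption 1 is *$\Lambda$-diffuse* if, for each $k\in\mathcal U$, there are a $\sigma$-field $\mathcal G_k$ and a decomposition $Q_k^*=Q_k^0+\ell_{c_k}$ such that:

1. $Q_k^0$, all transition densities, and the stage-$k$ law of $(X,A,\xi)$ are $\mathcal G_k$-measurable;
2. the entries of $c_k$ lie in $[-L,L]$, and $c_k$ has conditional density at most $\Lambda$ given $\mathcal G_k$.

An adversary may therefore choose everything except finitely many affine coefficients. Our estimator does not use the prior.

**Proposition 1 (Diffuse Families).** Fix any MDP satisfying Assumption 1, let $c$ be uniform on any box, and put $W_c=V_{Q^*+\ell_c}-V^*$. Each of the following changes of reward defines a diffuse prior, for suitable $L$ and $\Lambda$:

1. $R+\ell_c(X,A)-PW_c(X,A)$, if $K\ge2$;
2. $R+\ell_c(X,A)-\gamma W_c(X')$, for any $K\ge1$;
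3. $R+\ell_c(X,A)$, if $\gamma_K=0$.

The first two families replace $Q^*$ by $Q^*+\ell_c$. The first keeps the reward noise fixed, and the second keeps the Bellman errors fixed. The third adds affine treatment costs to a $K$-stage treatment regime.

## 3. Proposed Method: Regret-Corrected Value Estimation

For any policy $\hat\pi$, the regret is $\int w^{\hat\pi}(V^*-\hat\pi\cdot Q^*)$. We expand it to second order around a pilot $\hat Q$. The second derivative of the maximum is singular, so we split it into dyadic pieces. Sharper pieces are noisier, and we estimate them at coarser spatial resolution. The averaging lemma shows that the resulting bias is negligible.

*Tuning.* Assume $rb>1/2$, which implies $\sigma>1/4$. Fix $\theta>0$ with

$$2\sigma(1-\theta)>\tfrac12,\qquad(3+2\sigma)\theta<rb-\tfrac12,\qquad\theta<b/2.\tag{1}$$

Choose $\bar\jmath$ so that $\beta=2^{-\bar\jmath}\in[\varepsilon n^\theta,2\varepsilon n^\theta)$. Put $J_*=n^{1-2b}$ and $J_j=2^{-j}n^{1-\theta}$ for $0\le j\le\bar\jmath$. Then $J_j\ge\varepsilon n\ge J_*$.

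*Sieves.* Let $\Pi_J$ be the $L^2$ projection onto piecewise polynomials of degree $\lceil\max_ks_k\rceil$ on the coarsest dyadic grid with at least $J$ cells. It acts separately on each stage and action, and extends to signed measures through its kernel. The ranges are nested and contain the affine functions. The kernel is $O(J)$ and vanishes between different cells, and $\|f-\Pi_Jf\|\lesssim J^{-\sigma}\|f\|_{C^{s_k}}$. Write $\Pi=\Pi_{J_*}$.

Identifying functions with densities, define for a weight $\mu$ and signed measures $F,F'$

$$\mathsf B_J(\mu;F,F')=\int\mu\,(\Pi_JF')\,dF+\int\mu\,(\Pi_JF)\,dF'-\int\mu\,(\Pi_JF)(\Pi_JF').$$

*Pieces of the Maximum.* Let $m(q)=\max_aq_a$, and let $\operatorname{gap}(q)$ be the difference between the two largest entries of $q$. Fix a smooth kernel $\varphi$ supported in $[-1,1]^{\mathcal A_k}$, with integral one and vanishing moments of orders one and two. With $\varphi_t$ its dilation to scale $t$, set

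$$m_0=m*\varphi_1,\qquad m_j=m*(\varphi_{2^{-j}}-\varphi_{2^{1-j}}),\qquad\tilde m=\sum_{j\le\bar\jmath}m_j=m*\varphi_\beta.$$

*Folds.* Let $T=\lceil\log^2n\rceil$. Set aside $3T+4$ small folds, each with $n'=\lfloor n/\log^3n\rfloor$ tuples per stage. The main fold has the remaining $n_0=n(1-o(1))$ tuples per stage. For a function $Y$ of a tuple, define the following sums over all tuples of one small fold:

$$\mathbb M[Y]=\frac1{n'}\sum_i\frac{Y_i\,\delta_{(X_i,A_i)}}{\hat\nu(X_i,A_i)},\qquad\mathbb M'[Y]=\frac1{n'}\sum_i\frac{\gamma\,Y_i\,\delta_{X_i'}}{\hat\nu(X_i,A_i)}.$$

**Algorithm 1.** Every update in Steps 1–4 uses a fresh small fold. Each recursion starts at zero and runs for $T$ steps. The same folds are used for each $\eta\in\{\eta_1,\dots,\eta_K\}$.

1. **Design.** Let $\hat\nu$ be $\Pi$ applied to the empirical law of $(X,A)$ at each stage. If $\hat\nu$ is not positive, output zero.
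2. **Q-iteration.** Iterate $Q\leftarrow Q+\Pi\mathbb M[e_Q]$ to obtain $\hat Q$. Let $\hat V=V_{\hat Q}$ and $\hat e=e_{\hat Q}$, and let $\hat\pi$ be the corresponding policy.
3. **Occupancy.** Iterate $w\leftarrow\Pi(\eta+\mathbb M'[w\hat\pi])$ to obtain $\hat w$.
4. **Downstream error.** Put $H=\Pi(\hat\pi\cdot\mathbb M[\hat e])$. Iterate $N\leftarrow\Pi\mathbb M[\gamma(H+\hat\pi\cdot N)(X')]$ to obtain $\hat N$.
5. **Residuals.** On one new fold, form $\hat E=\mathbb M[\hat e]+\hat N$. On another, form a copy $\hat E'$ and $\hat z=\eta+\mathbb M'[\hat w\hat\pi]-\mathbb M[\hat w]$. The first two terms of $\hat z$ are repeated for every action.
6. **Regret.** With integrals over the stages in $\mathcal U$, put
$$\hat D=\int\hat w\,(\tilde m-m)(\hat Q)+\sum_a\int\hat w\,\{\partial_a\tilde m(\hat Q)-\hat\pi_a\}\,d\hat E_a+\frac12\sum_{j,a,a'}\mathsf B_{J_j}\big(\hat w\,\partial_{aa'}m_j(\hat Q);\hat E_a,\hat E'_{a'}\big).$$
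7. **Output.** With $\hat\psi=\hat w\hat\pi\hat e/\hat\nu$ evaluated at each tuple, return
$$\hat v=\int\eta\hat V+\frac1{n_0}\sum_{i\in\rm main}\hat\psi_i+\sum_a\mathsf B_{J_0}(\hat\pi_a;\hat E_a,\hat z_a)+\hat D.$$

Stacking over the $K$ initial densities gives $\hat{\mathbf v}$, $\hat{\mathbf D}$ and $\hat{\boldsymbol\psi}$. Put $\hat\Sigma=n_0^{-1}\sum_{i\in\rm main}\hat{\boldsymbol\psi}_i\hat{\boldsymbol\psi}_i^\top$.

## 4. Finite-Sample Analysis

### 4.1 High-Probability Linear Expansion

Let $\boldsymbol\psi$ stack the functions $w^{\pi^*}\pi^*\xi/\nu$ over the initial densities. Let $\Sigma$ be the sum over stages of $\mathbb E[\boldsymbol\psi\boldsymbol\psi^\top]$. This $\boldsymbol\psi$ is the influence function of the efficient estimator of Kallus and Uehara (2022) when the target policy $\pi^*$ is given.

**Theorem 1 (Linear Expansion without a Margin Condition).** Suppose that $rb>1/2$. When $d_k\ge3$ for all $k\in\mathcal U$, this means exactly that $s_k>d_k/4$ for all $k$. There are $\kappa>0$ and $n_1$ such that, for every $\Lambda$-diffuse prior and every $n\ge n_1$, with probability at least $1-n^{-\kappa}$ over the MDP and the data,

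$$\Big\|\hat{\mathbf v}-\mathbf v^*-\frac1{n_0}\sum_{i\in\rm main}\boldsymbol\psi_i\Big\|\le n^{-1/2-\kappa},\qquad\|\hat{\mathbf D}-(\mathbf v^*-\mathbf v^{\hat\pi})\|\le n^{-1/2-\kappa},\qquad\|\hat\Sigma-\Sigma\|\le n^{-\kappa}.$$

The constants depend only on $L$, $\Lambda$, $(d_k,s_k,|\mathcal A_k|,\gamma_k)_k$ and the tuning choices.

The bound is uniform, so the adversary may choose the non-affine part of the model after seeing $n$. In terms of the Q-function rate, the requirement is $b>1/6$. It becomes $b>1/5$ or $b>1/4$ if the smallest controlled dimension is two or one, respectively.

### 4.2 Lower Bounds

In both results, some stage $k\in\mathcal U$ has $d=d_k\ge3$ and $s=s_k$, and $L$ and $\Lambda$ are sufficiently large constants. Both hold even if the transition and design densities are known.

**Theorem 2 (Sharpness of the Threshold).** If $s<d/4$, there are a single diffuse prior and sample sizes $n_l\to\infty$ such that every estimator satisfies, for all large $l$,

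$$\mathbb P\big(|\hat v_k-v_k^*|>n_l^{-4s/(4s+d)-o(1)}\big)\ge1/3.$$

Consequently, no estimator is root-$n$ consistent for almost every MDP under this prior.

Diffuse priors satisfy a margin condition with exponent one in expectation (Lemma 2(c) below). That fact alone cannot explain Theorem 1, as the following adaptation of the moment-matching method of Lepski, Nemirovski and Spokoiny (1999) shows.

**Proposition 2 (A Margin Is Not Enough).** Let $s<d/2$ and $\tau>0$. Consider the MDPs that satisfy Assumption 1 and $\operatorname{Leb}\{\operatorname{gap}(Q^*)\le t\}\le Lt$ for all $t>0$ at each controlled stage. For all large $n$, every estimator has error at least $n^{-2s/(2s+d)-\tau}$ with probability at least $1/3$ on one of these MDPs.

## 5. Asymptotic Inference for Almost Every MDP

For pointwise statements, round the sample size down to the nearest number of the form $\lfloor e^{\sqrt i}\rfloor$. This discards a vanishing fraction of the data.

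**Corollary 1 (Asymptotic Normality).** Suppose that $rb>1/2$. For almost every MDP under any diffuse prior,

$$\sqrt n\,(\hat{\mathbf v}-\mathbf v^*)\xrightarrow{d}\mathcal N(0,\Sigma),\qquad\hat\Sigma\xrightarrow{p}\Sigma.$$

In particular, this holds for every base MDP and Lebesgue-almost every $c$ in each family of Proposition 1. If $\Sigma$ is nonsingular, the region

$$\{\mathbf v:n(\hat{\mathbf v}-\mathbf v)^\top\hat\Sigma^{-1}(\hat{\mathbf v}-\mathbf v)\le\chi^2_{K,1-\delta}\}$$

has limiting coverage $1-\delta$.

## 6. Discussion and Conclusion

Our smoothness assumptions on the transition and design densities are stronger than those of Lee, Sarteau and Kosorok (2026). We do not need their margin or eigenvalue conditions. The excluded null set contains models of scientific interest, such as those in which a treatment has exactly no effect. Algorithm 1 is designed to establish the threshold, and we have not studied it at practical sample sizes.

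We have not determined the threshold for controlled stages of dimension one or two, or the behavior at $s=d/4$. Plain treatment costs with $\gamma_{\rm cycle}>0$ also remain open, because a stage's cost then feeds back into the non-affine part of its own Q-function.

Within these limits, the optimal value of a generic cyclic MDP has the same root-$n$ threshold as a quadratic functional.

## Appendix A. Technical Lemmas

For deterministic $\lambda=\lambda_n$, write $Z\prec\lambda$ if for every $\tau>0$ there is $\tau'>0$ with $\mathbb P(|Z|>n^\tau\lambda)\le n^{-\tau'}$ for all large $n$, uniformly over $\Lambda$-diffuse priors. This relation absorbs logarithms. It is preserved by finite products and by sums of $O(\log n)$ terms that satisfy it uniformly. By Markov's inequality, it follows from moment bounds, including conditional ones.

Write $\|F\|_{H^t}^2=\int\langle\omega\rangle^{2t}|\hat F(\omega)|^2d\omega$, where $\hat F$ is the Fourier transform and $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$.

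**Lemma 1 (Averaging).** Let $Q^0:[0,1]^d\to\mathbb R^{\mathcal A}$ be any measurable function, let $f\in L^2$, and let $F$ be continuous with compact support. If $c$ has entries in $[-L,L]$ and density at most $\Lambda$, then

$$\mathbb E\Big(\int F\big(Q^0(x)+\ell_c(x)\big)f(x)\,dx\Big)^2\lesssim\|F\|_{H^{-d/2}}^2\|f\|_2^2.$$

**Lemma 2 (Pieces of the Maximum).** Fix $k\in\mathcal U$, a multi-index with $|\alpha|\ge2$, and $\tau\in(0,1/2)$.

(a) We have $|\partial^\alpha m_j(q)|\lesssim2^{j(|\alpha|-1)}\mathbb I\{\operatorname{gap}(q)\le2^{2-j}\}$, $|m-\tilde m|\lesssim\beta$ and $|\nabla\tilde m|\lesssim1$. Moreover, $\tilde m=m$ on $\{\operatorname{gap}>2\beta\}$.

(b) On $[-L,L]^{\mathcal A_k}$, the functions $\partial^\alpha m_j$ and $m-\tilde m$ agree with continuous, compactly supported functions whose $H^{-d_k/2}$ norms are $O(2^{-j(r-|\alpha|-\tau)})$ and $O(\beta^{r-\tau})$, respectively.

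(c) $\mathbb E\operatorname{Leb}\{x\in\mathcal S_k:\operatorname{gap}(Q^*(x))\le t\}\lesssim t$.

**Lemma 3 (Bilinear Estimation).** Let $F,F'$ be independent random signed measures with mean densities $f,f'$. Suppose that each satisfies $\operatorname{Var}\int\phi\,dF\lesssim\|\phi\|_2^2/n'$ for all bounded $\phi$. Then $\mathsf B=\mathsf B_J(\mu;F,F')$ satisfies

$$\mathbb E\,\mathsf B=\int\mu ff'-\int\mu\,(f-\Pi_Jf)(f'-\Pi_Jf'),\qquad\operatorname{Var}\mathsf B\lesssim\|\mu\|_2^2\Big(\frac{\|f\|^2+\|f'\|^2}{n'}+\frac J{n'^2}\Big).$$

For the remaining lemmas, define

$$E=Q^*-\hat Q,\qquad\Delta=V^*-\hat V,\qquad D=\Delta-\hat\pi\cdot E=V^*-\hat\pi\cdot Q^*,\qquad N=P\Delta,\qquad g=E-N,$$

$$\rho=\nu/\hat\nu,\qquad u=\hat w\hat\pi\rho,\qquad\bar w=\eta+uP,\qquad z=\bar w-\hat w\rho,\qquad\tilde E=\rho g+\hat N.$$

Given the MDP and Steps 1–4, we have $g=\mathbb E[\hat e\mid x,a]$. The mean densities of $\hat E$, $\hat E'$ and $\hat z$ are $\tilde E$, $\tilde E$ and $z$. Put $\varepsilon_2=\varepsilon^2+n^{-1/2}$.

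**Lemma 4 (Pilot Estimators).**

(a) The sup-norms of $E$, $z$, $\rho-1$, $\hat w-\bar w$ and $\hat w-w^{\hat\pi}$ are $\prec\varepsilon$.

(b) $\operatorname{Leb}\{\hat\pi\ne\pi^*\}\prec\varepsilon$, $\|\hat w-w^{\pi^*}\|\prec\varepsilon$, $\|D\|_1\prec\varepsilon^2$ and $\|\tilde E-E\|\prec\varepsilon_2$.

(c) For $J\ge J_*$, $\|(I-\Pi_J)z\|\prec J^{-\sigma}$ and $\|(I-\Pi_J)(\tilde E-Q^*)\|\prec\varepsilon J^{-\sigma}$.

(d) Let $\mathbb M$ use the last fold of Step 2. There is a function $\Delta'$ with $\|\Delta'\|\prec\varepsilon$ and
$$\|E-(I-\Pi)Q^*+\Pi\mathbb M[\xi]-P\Delta'\|\prec\varepsilon^2.$$

The pilots depend on $c_k$ through the whole cycle, so Lemma 1 does not apply to them directly. The next definition isolates that dependence.

Fix $k\in\mathcal U$. Let $\mathcal H$ be generated by $\mathcal G_k$ and all stage-$k$ triples $(X_i,A_i,\xi_i)$. Call a random function $f$ on $\mathcal S_k$ *$\lambda$-tame* if

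$$f=\int\zeta(y)f_y\,dy+f_{\rm rem},\qquad\|\zeta\|\prec\lambda,\qquad\|f_{\rm rem}\|\prec\lambda\varepsilon.$$

Here $y$ ranges over a fixed finite measure space, and $(f_y)$ is an $\mathcal H$-measurable family with $\|f_y\|\le1$. The coefficient $\zeta$ may depend on anything. The product of a $\lambda$-tame and a $\lambda'$-tame function is $\lambda\lambda'$-tame, by taking the product measure space.

**Lemma 5 (Averaging along the Cycle).** On $\mathcal S_k$, the functions $\hat w$, $E_a$ and $(I-\Pi_J)\tilde E_a$ for $J\ge J_*$ are $1$-, $\varepsilon$- and $J^{-\sigma}$-tame, respectively. If $f$ is $\lambda$-tame, $|\alpha|\in\{2,3\}$ and $j\le\bar\jmath$, then

$$\sup_{t\in[0,1]}\Big|\int\partial^\alpha m_j(Q^*-tE)\,f\Big|\prec\lambda2^{-j(r-|\alpha|)},\qquad\int(m-\tilde m)(Q^*)\,f\prec\lambda\beta^r.$$

## Appendix B. Proofs of Propositions, Corollaries and Lemmas

### B.1 Proof of Proposition 1

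Take $\mathcal G_k$ to be generated by $(c_j)_{j\ne k}$. In the first two families, substitution shows that $Q^*+\ell_c$ solves the Bellman equation. In the first, the stage-$k$ Bellman error is $\xi+\gamma W_c(X')-PW_c$. It involves only $c_{k+1}$, which is not $c_k$ because $K\ge2$. In the second, the Bellman error is unchanged.

In the third family, backward induction shows that the new $Q_k^*-\ell_{c_k}$ and the stage-$k$ Bellman error involve only $c_{k+1},\dots,c_K$.

Assumption 1 persists with a larger $L$, since $c$ is bounded and $P$ maps bounded functions into $C^{s_k}$. ∎

### B.2 Proof of Lemma 1

Write $\ell_c(x)=c_0+Cx$, and call the integral $I(c_0,C)$. Its Fourier transform in $c_0$ is $\hat F(\omega)G_\omega(C^\top\omega)$, where

$$G_\omega(v)=\int e^{iv\cdot x}\,e^{i\omega\cdot Q^0(x)}f(x)\,dx.$$

By Plancherel's theorem, $\int|G_\omega|^2=(2\pi)^d\|f\|_2^2$ for every $\omega$, whatever $Q^0$ is.

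Choose $a$ to maximize $|\omega_a|$. Integrating $|G_\omega(C^\top\omega)|^2$ over row $a$ of $C$ gives at most $(2\pi)^d|\omega_a|^{-d}\|f\|_2^2$. Also $|G_\omega|\le\|f\|_2$. Hence the integral over all $C$ with entries in $[-L,L]$ is $O(\langle\omega\rangle^{-d}\|f\|_2^2)$. Now bound the density of $c$ by $\Lambda$ and apply Plancherel's theorem in $c_0$. ∎

### B.3 Proof of Lemma 2

(a) If $\operatorname{gap}(q)>2t$, then $m$ is linear on $q+[-t,t]^{\mathcal A_k}$, so $m*\varphi_t=m$ near $q$. The size bounds hold because $m$ is Lipschitz.

(b) Replace $m$ by $m\chi$, where $\chi$ is a smooth cutoff equal to one on $[-L-2,L+2]^{\mathcal A_k}$. The gradient of $m\chi$ is bounded, compactly supported, and piecewise smooth with jumps on finitely many hyperplanes. Therefore $\|\nabla(m\chi)(\cdot+h)-\nabla(m\chi)\|_2^2\lesssim|h|$, which gives $m\chi\in H^{3/2-\tau}$.

Since $r\le(d_k+3)/2$, the first norm is, for $j\ge1$, at most a constant times

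$$\sup_\omega\ \langle\omega\rangle^{|\alpha|-r+\tau}\,|\hat\varphi(2^{-j}\omega)-\hat\varphi(2^{1-j}\omega)|\lesssim2^{-j(r-|\alpha|-\tau)}.$$

Here we used that $\hat\varphi$ decays rapidly, that $|1-\hat\varphi(\omega)|\lesssim\min(1,|\omega|^3)$, and that $r\le3$. For $j=0$ the norm is a constant. Likewise, the second norm is at most a constant times $\sup_\omega\langle\omega\rangle^{-r+\tau}|1-\hat\varphi(\beta\omega)|\lesssim\beta^{r-\tau}$.

(c) Fix $x$ and $a\ne a'$, and condition on $\mathcal G_k$. Integrating first over the intercept $c_{k,a,0}$ gives $\mathbb P(|Q^*(x,a)-Q^*(x,a')|\le t)\lesssim t$. Sum over pairs of actions and integrate over $x$. ∎

### B.4 Proof of Lemma 3

The mean follows from independence and bilinearity. The form $\mathsf B$ is given by the kernel of the symmetric operator $S=\mu\Pi_J+\Pi_J\mu-\Pi_J\mu\Pi_J$, where $\mu$ acts by multiplication. We have $\|Sf\|_2\lesssim\|\mu\|_2\|f\|$. The squared Hilbert–Schmidt norm of $S$ is at most $9\int\mu(x)^2\Pi_J(x,x)\,dx\lesssim J\|\mu\|_2^2$.

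Split $F$ and $F'$ into their means and centered parts. Apply the variance hypothesis once to each term that is linear in a centered part, and twice to the doubly centered term. ∎

### B.5 Proof of Lemma 4

**Step 1: Concentration.** Let $\bar\varepsilon=\varepsilon\log^3n$, and note that $\varepsilon=J_*^{-\sigma}=\sqrt{J_*/n}$. Condition on the MDP. Both $X$ and $X'$ have bounded densities. Bernstein's inequality for each of the $O(J_*)$ sieve coefficients gives $\|\hat\nu-\nu\|\lesssim\bar\varepsilon$, and hence $\|\rho-1\|\lesssim\bar\varepsilon$. For bounded $Y$ determined by earlier folds, it also gives

$$\|\Pi\mathbb M[Y]-\Pi\,\mathbb E\mathbb M[Y]\|\lesssim\bar\varepsilon\|Y\|,$$

and likewise for $\mathbb M'$. Each bound fails with probability at most $n^{-2}$. We work on the event that all $O(T)$ bounds used below hold.

**Step 2: Q-iteration.** Let $E^t$ and $\Delta^t$ be the errors of the $t$-th iterate $Q^t$. The variable $e_{Q^t}-\xi$ is bounded by $2\|E^t\|$ and has conditional mean $E^t-P\Delta^t$. Since $\Pi Q^t=Q^t$ and $\|(I-\Pi)P\Delta^t\|\lesssim\varepsilon\|E^t\|$,

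$$E^{t+1}=(I-\Pi)Q^*-\Pi\mathbb M[\xi]+P\Delta^t+O(\bar\varepsilon\|E^t\|).\tag{2}$$

Thus $\|E_k^{t+1}\|\le\gamma_k\|E^t_{k+1}\|+C\bar\varepsilon(1+\|E^t\|)$. Going once around the cycle,

$$\|E^{t+K}\|\le(\gamma_{\rm cycle}+C\bar\varepsilon)\|E^t\|+C\bar\varepsilon.$$

Hence $\|E^{T-1}\|+\|E^T\|\lesssim\bar\varepsilon$, and (2) proves (d) with $\Delta'=\Delta^{T-1}$.

**Step 3: Occupancy.** Let $\mathcal Kf=(f\hat\pi)P$. This operator is non-expansive in $L^1$, contracts $L^1$ by $\gamma_{\rm cycle}$ every $K$ steps, and maps $L^1$ boundedly into $L^\infty$. Its powers are therefore summable in sup-norm. The iterates satisfy

$$w^{t+1}=\eta+\mathcal Kw^t+O\big(\bar\varepsilon(1+\|w^t\|)\big).$$

Unrolling shows first that they are bounded, and then that $\|\hat w-w^{\hat\pi}\|\lesssim\bar\varepsilon$. It follows that $\bar w=w^{\hat\pi}+O(\bar\varepsilon)$ and $z=O(\bar\varepsilon)$. This proves (a).

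The policies $\hat\pi$ and $\pi^*$ differ only where $\operatorname{gap}(Q^*)\le2\|E\|$. On that set $0\le D\le2\|E\|$, and elsewhere $D=0$. Lemma 2(c) gives the stated bounds on $\operatorname{Leb}\{\hat\pi\ne\pi^*\}$ and $\|D\|_1$. The bound on $\hat w-w^{\pi^*}$ follows from

$$w^{\hat\pi}-w^{\pi^*}=\sum_{i\ge0}\mathcal K^i\big[(w^{\pi^*}(\hat\pi-\pi^*))P\big].$$

**Step 4: Downstream error.** Since $\|g\|\lesssim\bar\varepsilon$, we have $\|H\|\lesssim\bar\varepsilon$. The iterates satisfy

$$N^{t+1}=P(H+\hat\pi\cdot N^t)+O\big(\bar\varepsilon(\|H\|+\|N^t\|)\big),\qquad\text{while}\qquad N=P(\hat\pi\cdot g+\hat\pi\cdot N+D).$$

The powers of $f\mapsto P(\hat\pi\cdot f)$ are summable. Hence $\|N^t\|\lesssim\bar\varepsilon$ and

$$\|\hat N-N\|\lesssim\bar\varepsilon^2+\|D\|_1+\|P(H-\hat\pi\cdot g)\|.$$

By the symmetry of $\Pi$, $PH(x,a)$ is the integral of $\gamma\,\Pi p(\cdot\mid x,a)$ against $\hat\pi\cdot\mathbb M[\hat e]$. It is thus an average of bounded independent terms. Its mean is $P(\hat\pi\cdot g)(x,a)+O(\bar\varepsilon^2)$, because $\Pi p-p$, $\rho-1$ and $g$ are all $O(\bar\varepsilon)$.

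Hoeffding's inequality on a polynomially fine grid, with the Hölder continuity of $p$ in $x$, shows that the uniform deviation from this mean is $\prec n^{-1/2}$. Since $\tilde E-E=(\rho-1)g+\hat N-N$, part (b) follows.

**Step 5: High frequencies.** Let $\|f\|_*$ be the largest $C^{s_k}$ norm of $f$ on a cell of the $J_*$-grid, after rescaling the cell to the unit cube. This norm is submultiplicative up to a constant, and

$$\|(I-\Pi_J)f\|\lesssim(J_*/J)^\sigma\|f\|_*.$$

If $f$ is a function of bounded Hölder norm plus an element of the range of $\Pi$, then $\|f\|_*\lesssim\|f\|+\varepsilon$. This follows from Taylor's theorem and the equivalence of norms on polynomials. Hence $\|g\|_*$ and $\|\nu-\hat\nu\|_*$ are $O(\bar\varepsilon)$. Since $\|1/\hat\nu\|_*$ and $\|\hat w\|_*$ are bounded, $\|\rho-1\|_*\lesssim\bar\varepsilon$ as well.

The operator $I-\Pi_J$ annihilates $\hat Q$, $\hat N$ and $\hat w$. Therefore

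$$(I-\Pi_J)z=(I-\Pi_J)\{\bar w-\hat w(\rho-1)\},\qquad(I-\Pi_J)(\tilde E-Q^*)=(I-\Pi_J)\{(\rho-1)g-N\}.$$

The Hölder norms of $\bar w$ and $N$ are $O(1)$ and $O(\bar\varepsilon)$, respectively. This proves (c). ∎

### B.6 Proof of Lemma 5

**Step 1: Tameness.** Projections reproduce affine functions, so $(I-\Pi_J)Q_k^*=(I-\Pi_J)Q_k^0$ is $\mathcal H$-measurable. So is the stage-$k$ part of $\Pi\mathbb M[\xi]$.

The functions $P\Delta'$ and $uP$ are mixtures of the $\mathcal H$-measurable functions $p_k(y\mid\cdot,a)$ and $p_{k-1}(\cdot\mid y,a)$. Their coefficients are $\prec\varepsilon$ and $\prec1$, respectively. The three tameness claims now follow from Lemma 4(a), (d) and (c).

**Step 2: Evaluation at $Q^*$.** The law of the stage-$k$ triples is $\mathcal G_k$-measurable, so these triples are independent of $c_k$ given $\mathcal G_k$. Hence $c_k$ has density at most $\Lambda$ given $\mathcal H$.

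Let $F=\partial^\alpha m_j$, for any fixed $|\alpha|\ge2$. Then

$$\Big|\int F(Q^*)f\Big|\le\|\zeta\|\int\Big|\int F(Q^*)f_y\Big|\,dy+\|f_{\rm rem}\|\int|F(Q^*)|.$$

Apply Lemma 1 to each $f_y$, conditionally on $\mathcal H$. By Lemma 2(b) with $\tau$ arbitrarily small, the first term is $\prec\lambda2^{-j(r-|\alpha|)}$. By Lemma 2(a) and (c), the second is $\prec\lambda\varepsilon2^{-j(2-|\alpha|)}$. This is no larger than the first bound, because $\varepsilon\le2^{-j}$ and $r\le3$.

For $F=m-\tilde m$, the same argument gives $\lambda\beta^r+\lambda\varepsilon\beta^2\lesssim\lambda\beta^r$.

**Step 3: Evaluation at $Q^*-tE$.** Fix an integer $M\ge2b/\theta$, and expand $\partial^\alpha m_j$ around $Q^*$ with a remainder of order $M$. Since $E^{\alpha'}f$ is $\lambda\varepsilon^{|\alpha'|}$-tame, Step 2 bounds each Taylor term:

$$\int\partial^{\alpha+\alpha'}m_j(Q^*)\,E^{\alpha'}f\prec\lambda2^{-j(r-|\alpha|)}(\varepsilon2^j)^{|\alpha'|}.$$

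The remainder is $\prec\lambda2^{-j(1-|\alpha|)}(\varepsilon2^j)^M$, uniformly in $t$. Finally, $\varepsilon2^j\le n^{-\theta}$, so $(\varepsilon2^j)^M\le\varepsilon^2\le2^{-2j}$. ∎

### B.7 Proof of Proposition 2

**Step 1: Embedding a regression problem.** Take the designs and initial densities to be uniform. Let all transition densities be smooth and independent of $(x,a)$, with the density entering stage $k$ supported in $\{x_2>1/2\}$.

Let $Q^\dagger$ be a smooth state-action function. Let $f$ be a smooth function on $\mathcal S_k$ with $|f|\le1/2$ that vanishes on $\{x_2\ge1/2\}$. Set

$$R=Q^\dagger(X,A)-\gamma V_{Q^\dagger}(X')+Y.$$

Here $Y\in\{\pm1\}$ is independent of $X'$ given $(X,A)$. It has mean $f(X)$ for action 1 of stage $k$, and mean zero otherwise. Then $Q^*$ equals $Q^\dagger$ with $f$ added to that action, and $\xi=Y-\mathbb E[Y\mid X,A]$. Given $Q^\dagger$, the data are informative about $f$ only through the regression of $Y$ on $X$.

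**Step 2: Two priors.** Let $h=n^{-(1+\tau)/(2s+d)}$ and $\lambda=h^s$. Pack $\asymp\lambda h^{-d}$ cubes of side $h$ into the ball of radius $\lambda^{1/d}$ around $x^0=(1/4,\dots,1/4)$. Let $\Phi$ be a smooth bump in the open unit cube, with range $[0,1]$ and with $1/2$ as a regular value. Let $\Phi_i$ be its copies on the small cubes, and put $f=\lambda\sum_iZ_i\Phi_i$.

At stage $k$, let

$$Q^\dagger(x,1)=-\lambda/2-(|x-x^0|^2-\lambda^{2/d})_+^{d/2},\qquad Q^\dagger(x,2)=0,$$

and give any other action the value $-1$. At the other stages, use constants with gap one. All Hölder norms are bounded, because $s<d/2$.

The divided difference on $M+1$ points of $[0,1/4]$ and the point $1$ annihilates polynomials of degree $M$. Normalizing its positive and negative parts gives two laws with the same first $M$ moments. Exactly one of them charges the point $1$. Draw the $Z_i$ independently from either law. Under one, $v_k^*=0$. Under the other, $v_k^*\gtrsim\lambda^2$ with probability tending to one.

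**Step 3: Margin.** For $t<\lambda/4$, a gap of at most $t$ occurs only in cubes with $Z_i=1$, and on a fraction $O(t/\lambda)$ of each. For $\lambda/4\le t<1$, it occurs only within distance $O(t^{1/d})$ of $x^0$. In both cases the measure is $O(t)$.

**Step 4: Indistinguishability.** Condition on the design, and let $n_i$ count the action-1 observations in cube $i$. Expand the two mixture densities for that cube in products of the $Y$'s. Their difference has squared $L^2$ norm at most $\sum_{q>M}\binom{n_i}q\lambda^{2q}$ under the uniform law. The expectation of this bound is at most

$$\sum_{q>M}\frac{(nh^d\lambda^2)^q}{q!}\lesssim n^{-\tau(M+1)}.$$

Summing square roots over at most $h^{-d}$ cubes shows that the total variation distance tends to zero if $M$ is large. Since $\lambda^2\gg n^{-2s/(2s+d)-\tau}$, Le Cam's two-point argument completes the proof. ∎

### B.8 Proof of Corollary 1

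Let $q_n$ be the conditional probability, given the MDP, that the conclusion of Theorem 1 fails. Then $\mathbb Eq_n\le n^{-\kappa}$, which is summable along $n=\lfloor e^{\sqrt i}\rfloor$. Hence $q_n\to0$ along this sequence for almost every MDP.

For such an MDP, the $\boldsymbol\psi_i$ are bounded, centered, independent, and identically distributed within stages. The central limit theorem and Slutsky's theorem give the result. For the families in Proposition 1, cover the space of coefficients by countably many boxes. ∎

## Appendix C. Proofs of the Main Theorems

### C.1 Proof of Theorem 1

Fix $\eta$. Means and variances below are conditional on the MDP and Steps 1–4 of Algorithm 1. When $\hat\nu$ is bounded below and the pilots are bounded, as in the proof of Lemma 4, the measures $\hat E$, $\hat E'$ and $\hat z$ satisfy the variance hypothesis of Lemma 3.

**Step 1: An exact decomposition.** By the definitions,

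$$\int ug=\int uE-\int(\bar w-\eta)\Delta,\qquad\int\hat\pi zE=\int\bar w\,(\hat\pi\cdot E)-\int uE.$$

Adding $\int\bar wD=\int\bar w\,(\Delta-\hat\pi\cdot E)$ to these two identities gives

$$v^*=\int\eta\hat V+\int ug+\int\hat\pi zE+\int\bar wD.\tag{3}$$

We compare the last three terms with the corresponding terms of $\hat v$.

**Step 2: The linear term.** The main-fold average of $\hat\psi$ has mean $\int ug$. By Lemma 4(a) and (b), the second moment of $\hat\psi-\psi$ is $\prec\varepsilon$. Therefore

$$\frac1{n_0}\sum_i\hat\psi_i-\int ug-\frac1{n_0}\sum_i\psi_i\prec\sqrt{\varepsilon/n}.$$

The same moment bound gives $\|\hat\Sigma-\Sigma\|\prec\sqrt\varepsilon$.

**Step 3: The occupancy correction.** By Lemmas 3 and 4,

$$\sum_a\mathsf B_{J_0}(\hat\pi_a;\hat E_a,\hat z_a)-\int\hat\pi zE\prec\varepsilon\varepsilon_2+n^{-2\sigma(1-\theta)}+\varepsilon n^{-1/2}+n^{-(1+\theta)/2}.$$

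**Step 4: Expansion of the regret.** By Lemma 4, both $\int\bar wD$ and the regret $\int w^{\hat\pi}D$ differ from $\int\hat wD$ by $\prec\varepsilon^3$. Outside $\mathcal U$ we have $D=0$. On $\mathcal U$ we have $D=m(Q^*)-m(\hat Q)-\hat\pi\cdot E$, and Taylor's theorem gives

$$D=(\tilde m-m)(\hat Q)+\{\nabla\tilde m(\hat Q)-\hat\pi\}\cdot E+\frac12\sum_j\nabla^2m_j(\hat Q)[E,E]+\mathcal R,\tag{4}$$

where$$\mathcal R=(m-\tilde m)(Q^*)+\frac12\sum_j\int_0^1t^2\,\nabla^3m_j(Q^*-tE)[E,E,E]\,dt.$$

Lemma 5 yields

$$\int\hat w\,\mathcal R\prec\beta^r+\sum_j\varepsilon^32^{j(3-r)}\prec n^{3\theta}\varepsilon^r.$$

Bounding $\mathcal R$ in absolute value would give only $\beta^2$. The gain comes from cancellation under the random slopes.

**Step 5: Estimation of the expansion.** The first term of (4) appears exactly in $\hat D$.

The weight $\hat w\{\nabla\tilde m(\hat Q)-\hat\pi\}$ in the second term is bounded. By Lemma 2(a), (c) and $\|E\|\prec\varepsilon$, its support has measure $\prec\beta$. That term is therefore estimated with error $\prec\beta\varepsilon_2+\sqrt{\beta/n}$.

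For the third term, let $\mu_j=\hat w\,\partial_{aa'}m_j(\hat Q)$. The same facts give $\|\mu_j\|_1\prec1$ and $\|\mu_j\|_2^2\prec2^j$. There are three sources of error.

- Replacing $\tilde E$ by $E$ in $\int\mu_j\tilde E_a\tilde E_{a'}$ costs $\prec\varepsilon\varepsilon_2$.
- By Lemma 3, the fluctuation is
$$\prec2^{j/2}\big(\varepsilon n^{-1/2}+\sqrt{J_j}/n\big)\le\sqrt{\varepsilon/n}+n^{-(1+\theta)/2}.$$
- By Lemma 5 with $t=1$, the projection bias satisfies
$$\int\mu_j\,\{(I-\Pi_{J_j})\tilde E_a\}\{(I-\Pi_{J_j})\tilde E_{a'}\}\prec2^{-j(r-2)}J_j^{-2\sigma}.$$

The last bound is monotone in $2^{-j}\in[\varepsilon,1]$. Checking the two endpoints, and using $(\varepsilon n)^{-2\sigma}\le J_*^{-2\sigma}=\varepsilon^2$, shows that it is at most $n^{-2\sigma(1-\theta)}+n^{2\sigma\theta}\varepsilon^r$.

**Step 6: Conclusion.** There are $O(\log n)$ pieces. The total error in estimating (3), apart from $n_0^{-1}\sum_i\psi_i$, is therefore

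$$\prec n^{-2\sigma(1-\theta)}+n^{(3+2\sigma)\theta-rb}+n^{-1/2}\big(n^{-\theta/2}+n^{\theta-b/2}\big).$$

The same bound holds for $\hat D-(v^*-v^{\hat\pi})$. By (1), every exponent is strictly below $-1/2$. A union bound over the $K$ initial densities proves the theorem for sufficiently small $\kappa$. ∎

### C.2 Proof of Theorem 2

**Step 1: The prior.** Use the embedding of Section B.7 with $Q^\dagger=\ell_c$, where $c$ is uniform on a small box. At stage $k$, center the box at the coefficients of $x_1+x_3-1$ for action 1, of $0$ for action 2, and of $-1$ for any other action. Put $G=\ell_c(\cdot,1)-\ell_c(\cdot,2)$. For a small enough box,

$$\partial_1G,\ \partial_3G\in[\tfrac12,2],\qquad|G-(x_1+x_3-1)|\le\tfrac1{10},\qquad V_k^*=\ell_c(\cdot,2)+(G+f)_+.$$

For $l\ge2$, tile the slab $S_l=\{2^{-l-1}\le x_2<2^{-l}\}$ with cubes of side $h_l=2^{-l^2}$. Let $\Phi$ be a smooth $[0,1]$-valued bump in the open unit cube that equals one on $[\varrho,1-\varrho]^d$, where $\varrho=1/(32d)$. Let $\Phi_{l,i}$ be its copies on the tiles, and put

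$$f=\sum_lI_l\lambda_l\sum_iZ_{l,i}\Phi_{l,i},\qquad\lambda_l=h_l^s/2.$$

The $I_l\in\{0,1\}$ and $Z_{l,i}\in\{\pm1\}$ are fair, and are independent of each other and of $c$. The supports are disjoint, so $f$ has bounded $C^s$ norm. The prior is diffuse, with each $\mathcal G_j$ generated by $f$.

**Step 2: Indistinguishability.** Let $n_l=\lfloor h_l^{-(4s+d)/2}\rfloor$. Condition on $c$ and on all slabs except $S_l$. Let $f_Z$ be the part of $f$ in $S_l$ when $I_l=1$, and let $Z'$ be an independent copy of $Z$. The chi-square divergence of the mixture $I_l=1$ from $I_l=0$ satisfies

$$1+\chi^2=\mathbb E\Big(1+\int f_Zf_{Z'}\,\nu(\cdot,1)\Big)^{n_l}\le\big\{\cosh(n_l\lambda_l^2h_l^d)\big\}^{h_l^{-d}}\le e^{1/32}.$$

The total variation distance is thus below $1/10$.

**Step 3: Separation.** Changing $I_l$ from 0 to 1 changes $v_k^*$ by $\int_{S_l}\{(G+f_Z)_+-G_+\}$. Over the signs, this change has mean $\frac12\int_{S_l}(|f_Z|-|G|)_+$ and variance at most $\lambda_l^2h_l^d$.

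For large $l$, the set $S_l\cap\{|G|\le\lambda_l/2\}$ has measure at least $\lambda_l\operatorname{Leb}(S_l)/4$. To see this, integrate over $x_1$ with $x_3\in[1/4,3/4]$.

Fix a coordinate $i$, and consider the part of this set where $x_i$ is within $\varrho h_l$ of a tile face. Integrating first over one of $x_1,x_3$ other than $x_i$ bounds its measure by $4\varrho\lambda_l\operatorname{Leb}(S_l)$. Removing these $d$ parts leaves a set of measure at least $\lambda_l\operatorname{Leb}(S_l)/8$, on which $|f_Z|=\lambda_l$.

The mean change is therefore at least $4t_l$, where $t_l=\lambda_l^2\operatorname{Leb}(S_l)/128$. Its standard deviation is $o(t_l)$, because $2^lh_l^{d/2-s}\to0$.

**Step 4: Conclusion.** With probability tending to one, the two values differ by at least $3t_l$. Every estimator therefore errs by more than $t_l$ with probability at least $9/20-o(1)$. Finally, $t_l=n_l^{-4s/(4s+d)-o(1)}$, and $\sqrt{n_l}\,t_l\to\infty$ when $s<d/4$. Root-$n$ consistency almost everywhere would contradict this bound, by dominated convergence. ∎
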